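# A Short Proof of the Submatrix Formula for Kemeny's Constant of Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

For a random walk on a strongly connected digraph with transition matrix $P$, Kemeny's constant equals $\mathrm{Tr}\big((I-P_{-s})^{-1}\big)-H_s$. Here $s$ is any node, $P_{-s}$ is $P$ without row and column $s$, and $H_s$ is the mean hitting time of $s$ from stationarity. This is the central theorem in the work of Xia and Zhang on estimating Kemeny's constant. Existing proofs pass through generalized inverses or occupation times. We prove it for every finite irreducible Markov chain from the first-step equation for hitting times and one matrix multiplication. As applications, we give short analyses of simplified variants of the two algorithms of Xia and Zhang, with the same accuracy and smaller time bounds. The first variant needs an aperiodic walk and its second largest eigenvalue modulus. The second needs the stationary distribution, and its time bound holds in expectation.

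## 1 Introduction

Hitting times of random walks are a basic way to measure how far apart the nodes of a network are. Averaging the hitting time over a target drawn from the stationary distribution gives Kemeny's constant $K$, a common measure of connectivity.

Exact evaluation of $K$ by matrix inversion is too costly on large networks. Xia and Zhang [1] therefore designed two Monte Carlo algorithms for digraphs, ImprovedMC and TreeMC. Their main theoretical result [1, Theorem 3.5] is that, for every node $s$ of a strongly connected digraph,

$$K=\mathrm{Tr}\big((I-P_{-s})^{-1}\big)-H_s .$$

An equivalent formula was obtained earlier by Catral, Kirkland, Neumann and Sze [2].

The formula involves only $P$, its stationary distribution and its hitting times. However, each proof we know introduces a further object, either a generalized inverse of $I-P$ or the occupation measure of a stopped walk. It then needs separate results to connect that object to the two sides. We remove the intermediate object by writing down the inverse of $I-P_{-s}$ and checking it against the first-step equation. The expression for the inverse is classical [3, 4]. What we offer is a shorter route from the definitions to the theorem.

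This paper makes two contributions.

- We give a self-contained proof of the formula for all finite irreducible chains, periodic or not (Theorem 3.1). The same computation shows that $I-P_{-s}$ is invertible.
- We recover the accuracy guarantees of [1, Theorems 4.5 and 4.9], with smaller time bounds, for simplified variants of the two algorithms (Theorems 4.2 and 4.4). As in [1], the first assumes aperiodicity and a known second eigenvalue modulus, and the second assumes a known stationary distribution.

## 2 Preliminaries

### 2.1 Notations

We write $\mathbf 1$ for the all-ones column vector, $I$ for the identity matrix and $\delta_{ij}$ for its entries. Deleting row and column $s$ of a matrix $A$ gives $A_{-s}$, and deleting entry $s$ of a vector $y$ gives $y_{-s}$. Logarithms are natural.

### 2.2 Graph and Random Walk

Let $G=(V,E)$ be a strongly connected digraph with $n\ge2$ nodes. The random walk on $G$ moves to a uniformly chosen out-neighbour at each step. Its transition matrix $P$ and stationary distribution $\pi$ satisfy

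$$P\mathbf 1=\mathbf 1,\qquad \pi^\top P=\pi^\top,\qquad \pi^\top\mathbf 1=1,\qquad \pi_i>0 .$$

In Section 3, $P$ may be any irreducible stochastic matrix.

### 2.3 Hitting Time and Kemeny's Constant

Let $H_{ij}<\infty$ be the expected number of steps needed to reach $j$ from $i$, with $H_{jj}=0$. Conditioning on the first step gives

$$H_{ij}-\sum_k P_{ik}H_{kj}=1\qquad(i\ne j).\tag{1}$$

The walk centrality of $s$ and Kemeny's constant are

$$H_s=\sum_j\pi_jH_{js},\qquad K=\sum_j\pi_jH_{sj}.$$

The second sum does not depend on $s$ [5]. Our proof does not use this fact, and we recover it in Corollary 3.2.

### 2.4 Existing Proofs

#### 2.4.1 Proofs based on generalized inverses

Xia and Zhang start from the expressions $K=\mathrm{Tr}(F)$ and $H_s=F_{ss}/\pi_s$, where $F$ is the group inverse of $I-P$. They rescale by $\mathrm{diag}(\pi)^{1/2}$ and relate $F$ to $(I-P_{-s})^{-1}$ by a block computation. Catral et al. [2] use Meyer's block formula for $F$ instead. The theorem also follows from Hunter's expression for $K$ in terms of an arbitrary generalized inverse [6, 7]. That expression comes from the general solution of a singular matrix equation.

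#### 2.4.2 Proof based on occupation times

The shortest earlier argument we know sums the identity

$$\big((I-P_{-s})^{-1}\big)_{jj}=\pi_j(H_{js}+H_{sj})$$

over $j\ne s$, as in the analysis of Wilson's algorithm [8, 9]. The summation is immediate, and the work lies in the identity, which takes three steps.

1. Expand the inverse as a convergent series, and interpret its entries as expected numbers of visits.
2. Use the strong Markov property to analyse a round trip from $j$ through $s$.
3. Show that such a trip visits $j$, on average, $\pi_j$ times its mean length [3, Proposition 2.3]. This uses either the renewal–reward theorem, or invariance of the occupation measure together with uniqueness of $\pi$.

The proof below needs none of these steps and no generalized inverse.

## 3 Theoretical Results

### 3.1 Submatrix Formula for Kemeny's Constant

The idea is that $\pi_j$ times the cost of a detour through $s$, on the way from $i$ to $j$, is the $(i,j)$ entry of the required inverse.

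**Theorem 3.1.** *Let $P$ be an irreducible stochastic matrix of order $n\ge2$. For every node $s$, the matrix $I-P_{-s}$ is invertible and*

$$K=\mathrm{Tr}\big((I-P_{-s})^{-1}\big)-H_s .$$

*Proof.* Put $M_{ij}=\pi_jH_{ij}$. Then

$$(I-P)M=\mathbf 1\pi^\top-I.\tag{2}$$

Indeed, by (1) the difference of the two sides is diagonal. The positive vector $\pi^\top$ annihilates both sides, so this difference is zero.

Now put

$$X_{ij}=\pi_jH_{is}+\pi_jH_{sj}-\pi_jH_{ij}.$$

Apply $I-P$ to the three terms, using (1), $P\mathbf 1=\mathbf 1$ and (2) respectively. For $i\ne s$ this gives

$$\big((I-P)X\big)_{ij}=\pi_j+0-(\pi_j-\delta_{ij})=\delta_{ij}.$$

Row $s$ of $X$ is zero, so $(I-P_{-s})X_{-s}=I$. Therefore

$$\mathrm{Tr}\big((I-P_{-s})^{-1}\big)=\mathrm{Tr}(X)=\sum_j\pi_j(H_{js}+H_{sj})=H_s+K.\qquad\blacksquare$$

This completes the proof of the main theorem. The remaining results are applications.

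### 3.2 Consequences for Kemeny's Constant

From here on we write $N=(I-P_{-s})^{-1}$ and use two textbook facts [5]. First, $N_{ii}$ is the expected number of visits to $i$, counting time zero, by a walk started at $i$ and stopped at $s$. Second, if $P$ is aperiodic, then $P^k\to\mathbf 1\pi^\top$. In that case the eigenvalues $1,\lambda_2,\dots,\lambda_n$ of $P$ satisfy $\lambda:=\max_{i\ge2}|\lambda_i|<1$.

The algorithms need the following known properties of $K$ [5, 10, 11]. Each follows quickly from Section 3.1.

**Corollary 3.2.** *Let $P$ be as in Theorem 3.1.*

*(a) $K$ does not depend on the starting node, and $\sum_s\pi_sH_s=K$.*

*(b) $K\ge(n-1)/2$.*

*(c) If $P$ is aperiodic, then $K=\sum_{k\ge0}\big(\mathrm{Tr}(P^k)-1\big)$.*

*Proof.* (a) By (2), $(I-P)M\mathbf 1=0$. Hence $y=M\mathbf 1-(M\mathbf 1)_s\mathbf 1$ satisfies $y_s=0$ and $(I-P_{-s})y_{-s}=0$. So $y=0$, that is, $M\mathbf 1=K\mathbf 1$. It follows that $\sum_s\pi_sH_s=\pi^\top M\mathbf 1=K$.

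(b) Since $N_{ii}\ge1$, Theorem 3.1 gives $K+H_s\ge n-1$. Average over $s$ with weights $\pi_s$ and use (a).

(c) Multiply (2) on the left by $I+P+\dots+P^l$ and take traces. Since $\mathrm{Tr}(M)=0$,

$$\sum_{k=0}^{l}\big(\mathrm{Tr}(P^k)-1\big)=\mathrm{Tr}(P^{l+1}M).$$

The right side tends to $\pi^\top M\mathbf 1=K$ as $l\to\infty$. $\blacksquare$

## 4 Algorithm Design

As in [1], the goal is an estimate within $2\epsilon K$ of $K$ with probability at least $1-1/n$. We assume $0<\epsilon<1/2$, since otherwise the estimate $0$ suffices. Drawing a uniform node or out-neighbour takes constant time, and the cost of precomputing $\lambda$ or $\pi$ is not counted. The theorems below concern our variants, not the pseudocode printed in [1].

Both analyses use the following inequality.

**Lemma 4.1** (Hoeffding [12]). *Let $\bar Z$ be the average of $r$ independent random variables with values in $[0,c]$. For $t>0$, each of the events $\bar Z-\mathbb E\bar Z\ge t$ and $\bar Z-\mathbb E\bar Z\le-t$ has probability at most $\exp(-2rt^2/c^2)$.*

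### 4.1 Algorithm Based on Truncated Random Walks

ImprovedMC selects a subset of nodes and runs many walks from each, so its analysis controls two levels of sampling. If every walk gets its own uniform starting node, as in the trace estimator of Cohen-Steiner et al. [13], only one level remains.

**Algorithm 1.** Input: $G$, $\epsilon$, $\lambda$.

1. Let $l$ be the least positive integer with $\lambda^l\le\epsilon(1-\lambda)/3$, and let $r=\lceil 9l^2\log(2n)/(2\epsilon^2)\rceil$.
2. Run $r$ independent walks of $l$ steps, each from a uniformly random node. Let $\bar R$ be the average number of returns to the starting node.
3. Output $\tilde K=n-l-1+n\bar R$.

**Theorem 4.2.** *Let $G$ be strongly connected and aperiodic, with $\lambda$ given. Algorithm 1 takes $O(\epsilon^{-2}l^3\log n)$ time, and $|\tilde K-K|\le2\epsilon K$ with probability at least $1-1/n$.*

*Proof.* The running time is $O(rl)$. A walk is at its starting node at time $k$ with probability $\mathrm{Tr}(P^k)/n$, so $\mathbb E\tilde K=\sum_{k=0}^l(\mathrm{Tr}(P^k)-1)$. By Corollary 3.2(c),

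$$|\mathbb E\tilde K-K|\le(n-1)\sum_{k>l}\lambda^k\le(n-1)\epsilon/3 .$$

By Lemma 4.1, $|\tilde K-\mathbb E\tilde K|\le n\epsilon/3$ except with probability $2\exp(-2r\epsilon^2/(9l^2))\le1/n$. The total error is then at most $(2n-1)\epsilon/3\le(n-1)\epsilon\le2\epsilon K$, by Corollary 3.2(b). $\blacksquare$

The bound in [1, Theorem 4.5], with the same truncation length, is $O(\epsilon^{-3}l^4n^{1/2}\log^{3/2}n)$.

### 4.2 Algorithm Based on Tree Sampling

Wilson's algorithm [8] grows a tree from a root $s$. It processes the nodes in some order. From each one it walks until it meets the current tree, and then adds the loop-erased path. We use one published property of this procedure.

**Lemma 4.3** (Wilson's cycle-popping theorem [8]). *Give each node $i\ne s$ an infinite list of uniformly random out-neighbours, all independent, and let the $k$th departure from $i$ follow the $k$th entry. Almost surely the algorithm terminates, and the number $t_i$ of entries used at $i$ is the same for every processing order.*

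TreeMC estimates $\mathrm{Tr}(N)$ by the total number of steps, and estimates $H_s$ in a separate phase. That phase can be dropped. If the first walk starts from $\pi$, its mean length is $H_s$, so by Theorem 3.1 the remaining walks have mean total length $K$. We combine this observation with the standard median-of-means method.

**Algorithm 2.** Input: $G$, $\epsilon$, $\pi$.

1. Let $r=\lceil324/\epsilon^2\rceil$, and let $b$ be the least odd integer with $b\ge8\log n$.
2. Form $b$ independent batches. For each, draw a root $s$ from $\pi$ and average $r$ independent samples $Y$, obtained as follows.
   - Draw $u$ from $\pi$ and run Wilson's algorithm with root $s$, processing $u$ first.
   - Let $Y$ be the number of steps taken after the first walk. If $u=s$, the first walk has length zero.
3. Output the median $\hat K$ of the $b$ averages.

**Theorem 4.4.** *Let $G$ be strongly connected, with $\pi$ given. Algorithm 2 takes $O(\epsilon^{-2}K\log n)$ expected time, and $|\hat K-K|\le2\epsilon K$ with probability at least $1-1/n$.*

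*Proof.* Fix $s$, and let $W=\sum_{i\ne s}t_i$ be the total number of steps in one run. By Lemma 4.3, we may find the law of $t_i$ by processing $i$ first. Then $t_i$ counts the visits to $i$ before hitting $s$, so it is geometric with mean $N_{ii}$. In particular, $\mathbb E t_i^2\le2N_{ii}^2$. Theorem 3.1 and the Cauchy–Schwarz inequality give

$$\mathbb EW=K+H_s,\qquad \mathbb EW^2\le2(K+H_s)^2 .$$

The first walk has mean length $H_s$, and $0\le Y\le W$. Thus $\mathbb EY=K$ and $\mathrm{Var}\,Y\le2(K+H_s)^2$.

Now draw $s$ from $\pi$. By Corollary 3.2(a) and Markov's inequality, $H_s\le8K$ with probability at least $7/8$. For such a root, Chebyshev's inequality shows that the batch average misses $K$ by more than $2\epsilon K$ with probability at most $162/(4\epsilon^2r)\le1/8$. Each batch therefore fails with probability at most $1/4$. The median fails only if at least half the batches do. By Lemma 4.1, this has probability at most $e^{-b/8}\le1/n$.

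Finally, one run costs $O(n+W)$, including the draws from $\pi$. This is $O(W)$ because $W\ge n-1$. Averaged over the root, $\mathbb EW=2K$, so the expected total time is $O(brK)$. $\blacksquare$

The bound in [1, Theorem 4.9] contains the term $\epsilon^{-2}\tau^2d_{\max}^{2\tau}\log^3n\cdot\mathrm{Tr}(N)$, where $\tau$ is the diameter and $d_{\max}$ is the maximum out-degree. Since $K\le\mathrm{Tr}(N)$ for every root, the bound in Theorem 4.4 is smaller.

## 5 Related Work

**Identities for hitting times.** Equation (2) is a form of the first-passage matrix equation of Kemeny and Snell [5], and determining its diagonal by multiplying by $\pi^\top$ is their device. The entries of $X$ appear as expected visit counts in Aldous and Fill [3, Section 2.2]. Tetali [4] states the corresponding inverse relation between hitting times and the reduced Laplacian, and this is the closest earlier work. We claim none of these formulas as new, and a verification as elementary as ours may be known informally. Its advantage over the occupation-time proof lies in the results it no longer needs.

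**Properties of Kemeny's constant.** The harmonicity argument in Corollary 3.2(a) is due to Doyle [10]. The bound in Corollary 3.2(b) appears in [10, 11]. The value $(n+1)/2$ quoted in [1] belongs to the convention $H_{jj}=1/\pi_j$, which increases $K$ by one.

**Methods based on spanning trees.** Wilson [8] and Marchal [9] determined the mean running time of Wilson's algorithm, and Marchal also found its distribution. Choosing the root from $\pi$ to control the running time goes back to Wilson. For undirected graphs, Liao et al. [14] estimate $K$ through Laplacian submatrices and loop-erased walks, while Li et al. [15] use two-tree forests.

## 6 Conclusion

The submatrix formula for Kemeny's constant of a finite irreducible chain follows from the first-step equation and one matrix multiplication. The same computation supplies the properties of $K$ needed for estimation. With $\lambda$ given for an aperiodic walk, or with $\pi$ given, it leads to short analyses of simplified variants of the two algorithms of Xia and Zhang.
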